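# Minimax Transductive Learning for Every Loss and Every Function Class: A Local Complexity Approach

Claude

*Autonomous unpublished manuscript*

## Abstract

Local complexity bounds for transductive learning give fast rates when the problem is realizable or satisfies a Bernstein condition. They leave open whether a local complexity governs the best possible excess risk once these conditions are dropped. We show that it does, for every bounded loss on $K$ labels, every function class and every full sample. If a constant fraction of the sample is labeled, then

$$\mathfrak O(1)\ \le\ \textsf{Minimax Excess Risk}\ \le\ \tfrac13\,\mathfrak O(\kappa)+\varepsilon,\qquad \kappa=\mathcal O\big(K^2\log^2(1/\varepsilon)\big).$$

Here $\mathfrak O(\kappa)$ measures how much the class can overfit independently drawn labels when their noise is amplified by $\kappa$. No convexity, curvature or noise condition is required.

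We also show that the amplification cannot be constant. Even for two labels, $\kappa$ must be at least of order $\log(1/\varepsilon)/\log\log(1/\varepsilon)$. For two labels, a constant does suffice when the predictions of the class stay away from certainty. This follows from a new pinning inequality of independent interest: every random sign vector is dominated in convex order by its vector of leave-one-out posterior means, given a random half of its coordinates, plus four times an independent Rademacher vector.

## 1 Introduction

A transductive learner sees $n$ points and the labels of a random subset of $m$ of them. It must predict the other $u=n-m$ labels. Its excess risk is its test loss minus the smallest test loss in a given class $\mathcal F$.

Rademacher complexity was adapted to this setting in [5]. Local Rademacher complexity [4] was adapted by Tolstikhin, Blanchard and Kloft [3] and by Yang [1, 2], who asked for sharp excess risk bounds when $m\ge Cn$. These bounds now have the same form as their inductive counterparts. However, they assume realizability or a Bernstein condition, which can fail for a misspecified nonconvex class. They also do not say whether another learner could do better on the given sample.

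We therefore ask for sharpness in the minimax sense: *for an arbitrary loss, class and full sample, is there a local complexity that bounds the best achievable excess risk from both sides?*

A natural candidate comes from drawing all labels independently. No learner can then beat the Bayes rule, while the best member of $\mathcal F$ profits from fitting the noise. This gives a lower bound. The difficulty is the converse, because an adversary may correlate the labels in any way. We show that any such adversary can be converted into one with independent labels, at a polylogarithmic price in the amplitude of the noise. We also show that a nearly logarithmic price is unavoidable.

### 1.1 Summary of Main Results

Let $\mathcal V$ be the minimax expected excess risk, and suppose $m\ge Cn$.

1. In Section 3.1 we prove, for every loss with values in $[0,1]$ and every class,
$$\mathfrak O(1)\le\mathcal V\le\tfrac13\,\mathfrak O\big(\mathcal O(K^2\log^2n)\big)+\mathcal O(n^{-2}).\qquad\text{(Theorem 3.1)}$$
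Here $\mathfrak O(\kappa)=\sup_r(\kappa\psi(r)-r)$ for a local complexity $\psi$. Whenever $\psi$ is comparable to a sub-root function, the fixed point of that function is therefore the minimax rate up to logarithms (Corollary 3.2).

2. In Section 3.2 we construct binary problems with $\mathcal V\ge\varepsilon$ and $\mathfrak O(\kappa)\le0$ for $\kappa$ of order $\log(1/\varepsilon)/\log\log(1/\varepsilon)$ (Theorem 3.3). Thus dependent labels can be harder than independent ones, and no factor in front of $\mathfrak O$ can replace the amplification.

3. In Sections 3.3 and 3.4 we prove the pinning inequality in convex order (Theorem 3.4). It removes the logarithms for every binary loss, provided that each prediction of the class is optimal for some label distribution bounded away from certainty (Theorem 3.5).

**Comparison with Existing Transductive Bounds.** The excess risk bound of [1] assumes realizability. The sharpest later bound [2] is $\mathcal O(r_{u,m}+r^*+x/\min\{u,m\})$ with probability $1-3e^{-x}$, where $r_{u,m}$ and $r^*$ are fixed points. It assumes a Bernstein condition, which involves the unknown labels. Our bounds assume nothing about the labels and come with a lower bound on each instance.

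Minimax results are known for the zero-one loss [6–9] and for proper prediction with finitely many experts [11]. For a broad family of losses, [10] gives oracle inequalities with a leading constant larger than one. To our knowledge, no published two-sided bound covers arbitrary losses and classes.

Unlike those of [1–3], our bounds hold in expectation. Our learner comes from the minimax theorem, and we make no claim about its running time.

**Relation to Earlier Techniques.** The function $\mathfrak O$ is an offset complexity in the sense of [12, 13], and the lower bound by independent labels is a standard argument. Revealing random coordinates to weaken dependence is the idea of the pinning lemma [14, 15], which controls average correlations up to an additive error. Our coupling is sequential, like Marton's [16]. The proof of Theorem 3.4 uses the stability of perturbed optimization with artificial labels, familiar from online learning [17, 18]. Theorem 3.3 is related in spirit to the separation of the Natarajan and DS dimensions [19], and its proof uses Lindsey's lemma [20].

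### 1.2 Notations

We write $[n]=\{1,\dots,n\}$. Bold letters denote vectors, and $\mathbf y_S$ is the restriction of $\mathbf y$ to $S$. The set of distributions on the label set $\mathcal Y$ is $\Delta$, and $\delta_y$ is the point mass at $y$. Inequalities between vectors hold coordinatewise.

## 2 Problem Setup of Transductive Learning

We identify the full sample with $[n]$, where $n=m+u$ and $m,u\ge1$. The label set $\mathcal Y$ has $K\ge2$ elements. The prediction set $\mathcal A$, the loss $\ell:\mathcal A\times\mathcal Y\to[0,1]$ and the nonempty class $\mathcal F\subseteq\mathcal A^n$ are arbitrary. For $\mathbf y\in\mathcal Y^n$ let
$$\mathcal L_V(f,\mathbf y)=\frac1{|V|}\sum_{i\in V}\ell(f_i,y_i).$$

The training set $S$ is a uniform $m$-subset of $[n]$, and the test set is $U=[n]\setminus S$. A learner sees $(S,\mathbf y_S)$ and outputs possibly random predictions $\widehat f\in\mathcal A^U$, which need not come from $\mathcal F$.

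Fix $k\in[n]$. Throughout, $V$ is a uniform $k$-subset of $[n]$. The minimax excess risk is
$$\mathcal V_k=\inf_{\text{learners}}\ \max_{\mathbf y\in\mathcal Y^n}\Big(\mathbb E\,\mathcal L_U(\widehat f,\mathbf y)-\mathbb E\inf_{f\in\mathcal F}\mathcal L_V(f,\mathbf y)\Big).\tag{1}$$
For $k=u$ the benchmark is the best function on the test set, as in [1–3]. For $k=n$ it is the best function on the full sample.

The following assumption, taken from [1], is used only to simplify bounds.

**Assumption 1.** $m\ge Cn$ for a constant $C\in(0,1)$.

**Remark 2.1 (Real labels).** The squared loss with labels in $[-1,1]$ has the same minimax excess risk as with labels in $\{-1,1\}$. Indeed, this loss is affine in $y$, apart from a term $y^2$ that cancels in (1). Round the labels independently and without bias to $\pm1$, and run a learner for binary labels. For an affine loss, the learner's expected loss is the same against the original and the rounded test labels. By Jensen's inequality, rounding can only decrease the expected benchmark.

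### 2.1 Basic Definitions

For $q\in\Delta$ and $a\in\mathcal A$ put
$$\ell(a,q)=\sum_yq(y)\ell(a,y),\qquad H(q)=\inf_{a\in\mathcal A}\ell(a,q),\qquad D(q,a)=\ell(a,q)-H(q).$$
The function $H$ is concave, $D(\cdot,a)$ is convex, and both take values in $[0,1]$.

**Definition 2.1 (Local complexity).** For a center $\mathbf q\in\Delta^n$, let $Z_i\sim q_i$ be independent of each other and of $V$. Set
$$R_{\mathbf q}(f)=\frac1k\sum_{i\in V}\big(\ell(f_i,q_i)-\ell(f_i,Z_i)\big),\qquad D_{\mathbf q}(f)=\frac1k\sum_{i\in V}D(q_i,f_i).$$
Let $\psi_k(r)$ be the supremum of $\mathbb E R_{\mathbf q}(F)$ over all centers $\mathbf q$ and all selections $F=F(V,\mathbf Z)\in\mathcal F$ with $\mathbb E D_{\mathbf q}(F)\le r$. We take $\sup\emptyset=-\infty$. For an amplitude $\kappa>0$ define
$$\mathfrak O_k(\kappa)=\sup_{\mathbf q\in\Delta^n}\mathbb E\sup_{f\in\mathcal F}\big(\kappa R_{\mathbf q}(f)-D_{\mathbf q}(f)\big)=\sup_{r\ge0}\big(\kappa\psi_k(r)-r\big).\tag{2}$$

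These quantities do not depend on the true labels. For two labels and uniform $q_i$, the process $R_{\mathbf q}$ is a Rademacher process on a random subset, as in [1]. In general, both the noise and the localization adapt to the center.

**Definition 2.2 (Sub-root function [4]).** A nonnegative nondecreasing function $\varphi$ on $[0,\infty)$ is sub-root if $\varphi(r)/\sqrt r$ is nonincreasing for $r>0$.

## 3 Detailed Technical Results

### 3.1 Two-Sided Bound for Generic Transductive Learning

**Theorem 3.1.** Let $N\ge1$ be an integer with $2N^2\le m$. For every loss, every class and every $k\in[n]$,
$$\mathfrak O_k(1)\ \le\ \mathcal V_k\ \le\ \frac13\,\mathfrak O_k\Big(96K^2N^2\,\frac nm\Big)+3\cdot2^{-N}.\tag{3}$$

To prove the upper bound, we reveal dependent labels in random order. From the unpredictable part of each label we build an artificial label. The artificial labels are exactly independent, yet they remain correlated with the function that fits the true labels. This construction needs a center that dominates a multiple of the current posterior, and posteriors can move by very large factors. The main step is to follow them with a weight that falls after each jump and then recovers geometrically.

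**Corollary 3.2.** Suppose Assumption 1 holds and $m\ge2\lceil2\log_2n\rceil^2$. Let $\varphi$ be a sub-root function with fixed point $r^*>0$.

1. If $\psi_k(r)\le\varphi(r)$ for all $r\ge r^*$, then $\mathcal V_k\le\mathcal O(C^{-2}K^4\log^4n)\,r^*+3n^{-2}$.
2. If $\psi_k(r)\ge c\varphi(r)$ at $r=c^2r^*/4$ for some $c\in(0,1]$, then $\mathcal V_k\ge c^2r^*/4$.

### 3.2 The Amplification Is Necessary

The two sides of (3) give the same rate, up to logarithms, when $\mathfrak O_k(\kappa)$ is at most a polynomial in $\kappa$ times $\mathfrak O_k(1)$. For arbitrary problems it can change abruptly, and the two sides can be far apart. The next theorem shows that a general bound must nevertheless change the amplitude.

**Theorem 3.3.** Let $d$ be a sufficiently large integer, let $n$ be any multiple of $d\,2^{4d}$, and let $m=u=n/2$. There are a loss with two labels and four predictions, and a class $\mathcal F$, such that
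$$\mathcal V_u\ge2^{-5d}\qquad\text{and}\qquad\mathfrak O_u(\kappa)\le0\quad\text{for all }\ 0<\kappa\le\frac d{70\log_2d}.$$

Hence a bound $\mathcal V_u\le c\,\mathfrak O_u(\kappa)+\varepsilon$ for all binary problems with $m=u$ requires
$$\kappa=\Omega\big(\log(1/\varepsilon)/\log\log(1/\varepsilon)\big),$$
whatever $c>0$ is. Theorem 3.1 gives $\kappa=\mathcal O(\log^2(1/\varepsilon))$. We do not determine the exact power of the logarithm or the best dependence on $K$.

### 3.3 A Pinning Inequality in Convex Order

**Theorem 3.4.** Let $\mathbf Y$ be any random vector in $\{-1,1\}^n$, and let $p\in(0,1)$ and $\tau\in(0,1]$. Let $T\subseteq[n]$ contain each index independently with probability $p$. Let the $\xi_i$ be independent, equal to each of $\pm1$ with probability $\tau/2$ and to $0$ otherwise. Assume that $\mathbf Y,T,\boldsymbol\xi$ are independent, and put
$$\mu_i=\mathbb E\big[Y_i\mid T\setminus\{i\},\ \mathbf Y_{T\setminus\{i\}}\big].$$
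Then for every convex $B:\mathbb R^n\to\mathbb R$,
$$\mathbb E\,B(\mathbf Y)\le\mathbb E\,B(\boldsymbol\mu+\kappa\boldsymbol\xi),\qquad\kappa=\frac1p+\frac1{(1-p)\tau}+\frac{1-\tau}\tau.\tag{4}$$

For $p=1/2$ and $\tau=1$, the noise is four times a Rademacher vector. For $\tau=p\le1/2$ we have $\kappa\le4/p$, so each noise coordinate has variance at most $16/p$. There is no error term, and the noise is independent of $\boldsymbol\mu$.

### 3.4 Bounds without Logarithmic Factors

Let $\mathcal Y=\{-1,1\}$. We say that $\mathcal F$ has *margin* $\beta\in(0,1/2]$ if, for all $f\in\mathcal F$ and $i\in[n]$, there is $q\in\Delta$ with $\min_yq(y)\ge\beta$ and $D(q,f_i)=0$. This condition does not restrict the true labels.

**Theorem 3.5.** If $\mathcal F$ has margin $\beta$, then for every $k\in[n]$,
$$\mathfrak O_k(1)\ \le\ \mathcal V_k\ \le\ \mathfrak O_k\Big(\frac{2n}{\beta m}\Big)+e^{-m/6}.\tag{5}$$
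In particular, the upper bound in Corollary 3.2 improves to $r^*/(\beta C)^2+e^{-m/6}$.

### 3.5 Application to Graph Transductive Learning

Let $\mathcal F$ be the set of outputs of any model on a fixed graph, for example a nonlinear graph neural network.

For regression with labels in $[-1,1]$, take $\mathcal A=[-1,1]$ and $\ell(a,y)=(a-y)^2/4$, and use Remark 2.1. Identifying $q_i$ with its mean gives
$$\mathfrak O_u(\kappa)=\sup_{\mathbf q\in[-1,1]^n}\mathbb E\sup_{f\in\mathcal F}\frac1{4u}\sum_{i\in U}\Big(2\kappa(Z_i-q_i)f_i-(f_i-q_i)^2\Big).$$
If the outputs lie in $[-1/2,1/2]$, the margin is $1/4$. Under Assumption 1 we obtain $\mathfrak O_u(1)\le\mathcal V_u\le\mathfrak O_u(8/C)+e^{-m/6}$.

For node classification with cross-entropy, let $\mathcal A$ consist of the distributions on $\mathcal Y$ with entries at least $n^{-2}$, and take $\ell(a,y)=\log(1/a(y))/(2\log n)$. Predictions may now be almost certain, so there is no useful margin. Theorem 3.1 still applies with amplitude $\mathcal O(K^2\log^2n)$.

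## A Mathematical Tools

For a random $\mathbf Y\in\mathcal Y^n$ and $0\le r\le n-1$, define
$$h_r=\frac1n\sum_{i=1}^n\mathbb E\,H\big(\Pr[Y_i=\cdot\mid S_i,\mathbf Y_{S_i}]\big),$$
where $S_i$ is a uniform $r$-subset of $[n]\setminus\{i\}$, independent of $\mathbf Y$. By concavity of $H$, the sequence $h_r$ is nonincreasing.

**Lemma A.1.** With $V$ independent of $\mathbf Y$,
$$\mathcal V_k=\sup_{\text{laws of }\mathbf Y}\Big(h_m-\mathbb E\inf_{f\in\mathcal F}\mathcal L_V(f,\mathbf Y)\Big).$$

*Proof.* The excess risk vectors of randomized learners, indexed by the finite set $\mathcal Y^n$, form a bounded convex set. The minimax theorem, applied to its closure, lets us choose a law of $\mathbf Y$ first and the learner second. For a fixed law, the best conditional loss at a test point is $H$ of its posterior. A uniform test point $i$ is uniform on $[n]$, and given $i$ the training set is a uniform $m$-subset of $[n]\setminus\{i\}$. So the best expected test loss is $h_m$. □

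**Lemma A.2.** $\mathfrak O_k(\kappa)$ is nondecreasing in $\kappa$.

*Proof.* Fix $\mathbf q$ and $V$. The expectation over $\mathbf Z$ in (2) is convex in $\kappa$. Since $\mathbb E_{\mathbf Z}R_{\mathbf q}(f)=0$, Jensen's inequality shows that it is minimized at $\kappa=0$. □

## B Proofs

### B.1 From Dependent Labels to Independent Labels

Fix a law of $\mathbf Y$ and a selection $F=F(\mathbf Y,V)\in\mathcal F$. Let $\Pi$ be a uniform ordering of $[n]$, with $\mathbf Y,V,\Pi$ independent. Let $P_i$ be the position of $i$, and let $\Pi_{-i}$ be the induced ordering of the other points. Then $P_i$ is uniform on $[n]$ and independent of $(\mathbf Y,V,\Pi_{-i})$.

Let $\mathcal G_i^r$ be the $\sigma$-field generated by $\Pi_{-i}$ and the labels of its first $r$ points. The posteriors
$$p_i^r=\Pr[Y_i=\cdot\mid\mathcal G_i^r],\qquad 0\le r\le n-1,$$
form a martingale in $r$. For random variables $X_1,\dots,X_n$ we write
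$$\overline{\mathbb E}\,X_i=\frac1n\sum_{i=1}^n\mathbb E[X_i\mid i\in V]=\mathbb E\,\frac1k\sum_{i\in V}X_i.$$

**Lemma B.1.** Let $s\ge0$ and $b\ge1$ be integers with $s+b\le n-1$. For each $i$, let $c_i\in\Delta$ be $\mathcal G_i^s$-measurable. For $s<r\le s+b$, let $\theta_i^r\ge0$ be $\mathcal G_i^r$-measurable with $\theta_i^rp_i^r\le c_i$. Then
$$\mathfrak O_k(\kappa)\ge\overline{\mathbb E}\Big[\frac\kappa n\sum_{r=s+1}^{s+b}\theta_i^r\big(\ell(F_i,p_i^r)-\ell(F_i,Y_i)\big)-D(c_i,F_i)\Big].\tag{6}$$

*Proof.* Call $i$ *active* if $P_i=r+1$ for some $s<r\le s+b$. Given $(\mathbf Y,V,\Pi)$, draw the $Z_i$ independently, with law $c_i$ if $i$ is inactive and with law
$$c_i+\theta_i^r(\delta_{Y_i}-p_i^r)$$
if $i$ is active. The latter has total mass one, and it is nonnegative by assumption.

Let $\mathcal H$ be generated by $\Pi$ and the labels in the first $s+1$ positions. Every $c_i$ is $\mathcal H$-measurable, and $V$ is independent of $\mathcal H$. We claim that, given $\mathcal H$ and $V$, the $Z_i$ are independent with laws $c_i$.

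To see this, expose the $Z_i$ in the order $\Pi$. An inactive $Z_i$ has law $c_i$ given $\mathcal H$, $V$ and all earlier ones. Now let $i$ be active at position $r+1$. Condition on $\Pi$, on $V$, and on the true and artificial labels in the first $r$ positions. This conditioning includes $\mathcal H$, since $r\ge s+1$. The earlier artificial labels were generated from $\Pi$, the first $r$ true labels and independent randomness. Hence $Y_i$ still has conditional law $p_i^r$, and so $Z_i$ has conditional law $c_i$. This proves the claim.

Applying (2) conditionally on $\mathcal H$, with center $\mathbf c$, gives
$$\mathfrak O_k(\kappa)\ge\overline{\mathbb E}\big[\kappa\big(\ell(F_i,c_i)-\ell(F_i,Z_i)\big)-D(c_i,F_i)\big].$$
By construction,
$$\mathbb E\big[\ell(F_i,c_i)-\ell(F_i,Z_i)\mid\mathbf Y,V,\Pi\big]=\sum_{r=s+1}^{s+b}\mathbf 1_{\{P_i=r+1\}}\,\theta_i^r\big(\ell(F_i,p_i^r)-\ell(F_i,Y_i)\big).$$
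Each indicator has mean $1/n$ and is independent of $(\mathbf Y,V,\Pi_{-i})$, which determines all the other factors. This gives (6). □

### B.2 Following a Posterior Martingale

**Lemma B.2.** Let $p_0,\dots,p_{2N}$ be a $\Delta$-valued martingale. Put $\gamma=4K^2$ and $\varepsilon=2^{-N}$. There are weights $\phi_j\in[0,1]$, each a function of $p_0,\dots,p_j$, such that $\phi_0=\varepsilon$ and, almost surely,
$$\phi_jp_j\le\gamma\,\phi_{j-1}p_{j-1}\quad(1\le j\le2N),\qquad\sum_{j=1}^{2N}\phi_j\le N.\tag{7}$$
The sum equals $N$ with probability at least $1-\varepsilon$.

*Proof.* Let
$$\Lambda_j=\max\{p_j(y)/p_{j-1}(y):p_{j-1}(y)>0\}.$$
A nonnegative martingale stays at zero once it reaches zero. So $\Lambda_j\ge1$ and $p_j\le\Lambda_jp_{j-1}$. Bounding the maximum by the sum gives $\mathbb E[\Lambda_j\mid p_0,\dots,p_{j-1}]\le K$. Therefore $\mathbb E\prod_{j=1}^{2N}\Lambda_j\le K^{2N}$.

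Define
$$\phi_j=\min\Big\{1,\ \frac{\gamma\phi_{j-1}}{\Lambda_j},\ N-\sum_{l=1}^{j-1}\phi_l\Big\}.$$
Then (7) holds.

Suppose the sum is less than $N$. Then the third term never attains the minimum, and fewer than $N$ of the weights $\phi_1,\dots,\phi_{2N}$ equal $1$. So $\phi_j=\gamma\phi_{j-1}/\Lambda_j$ for at least $N$ indices. At every other index, $\phi_j=1\ge\phi_{j-1}/\Lambda_j$. Hence
$$1\ge\phi_{2N}\ge\varepsilon\gamma^N\Big/\prod_{j=1}^{2N}\Lambda_j,$$
which means $\prod_j\Lambda_j\ge2^NK^{2N}$. By Markov's inequality this has probability at most $2^{-N}$. □

### B.3 Two-Sided Bound for Generic Transductive Learning

*Proof of Theorem 3.1.* For the lower bound, take independent $Y_i\sim q_i$ in Lemma A.1. Then $h_m=\frac1n\sum_iH(q_i)$, and the expression in that lemma equals $\mathbb E\sup_f(R_{\mathbf q}(f)-D_{\mathbf q}(f))$.

For the upper bound, use the notation of Sections B.1 and B.2. Put
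$$b=\Big\lfloor\frac m{2N^2}\Big\rfloor,\qquad\kappa_0=\frac{6\gamma n}b\le96K^2N^2\frac nm,$$
and
$$\rho=h_m-\mathbb E\,\mathcal L_V(F,\mathbf Y)=\overline{\mathbb E}\big[H(p_i^m)-\ell(F_i,Y_i)\big].$$
By Lemma A.1, the supremum of $\rho$ over laws of $\mathbf Y$ and selections $F$ is $\mathcal V_k$. By Lemma A.2 it therefore suffices to prove
$$\mathfrak O_k(\kappa_0)\ge3\rho-7\varepsilon.\tag{8}$$

**Step 1: Epochs.** Let $r_0=0$. For $1\le t\le2N^2$, draw $r_t$ uniformly from $\{(t-1)b+1,\dots,tb\}$, independently of everything else. All these times are at most $m$. From now on $\overline{\mathbb E}$ also averages over them.

For each point $i$ and each epoch $e\in[N]$, put
$$p_{e,j}=p_i^{\,r_{2N(e-1)+j}},\qquad0\le j\le2N,$$
suppressing $i$ in the notation. Given the times and $V$, this is a martingale in $j$. Let $\phi_{e,j}$ be its weights from Lemma B.2, and define
$$w_e=1-\frac1N\sum_{j=1}^{2N}\phi_{e,j},\qquad\bar p_e=\frac1N\sum_{j=1}^{2N}\phi_{e,j}\,p_{e,j}+w_e\,p_{e,2N},\qquad\bar p_0=p_i^0.$$
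Then $w_e\in[0,1]$, $\overline{\mathbb E}w_e\le\varepsilon$ and $\bar p_e\in\Delta$. Finally let $d_0=1$, and for $e\in[N]$ let
$$x_e=\overline{\mathbb E}\,\frac1N\sum_{j=1}^{2N}\phi_{e,j}\big(\ell(F_i,p_{e,j})-\ell(F_i,Y_i)\big),\qquad d_e=\overline{\mathbb E}\,\frac1N\sum_{j=1}^{2N}\phi_{e,j}\,D(p_{e,j},F_i).$$

**Step 2: Every epoch retains the excess risk.** For $r\le m$, concavity gives $H(p_i^r)\ge\mathbb E[H(p_i^m)\mid\mathcal G_i^r]$. Given the times, the weights are nonnegative and adapted. The weights and posteriors are also jointly independent of $V$. Hence
$$\begin{aligned}x_e-d_e&=\overline{\mathbb E}\,\frac1N\sum_{j=1}^{2N}\phi_{e,j}\big(H(p_{e,j})-\ell(F_i,Y_i)\big)\\&\ge\overline{\mathbb E}\big[(1-w_e)\big(H(p_i^m)-\ell(F_i,Y_i)\big)\big]\ \ge\ \rho-\varepsilon.\end{aligned}\tag{9}$$

**Step 3: Every epoch gives a lower bound on the complexity.** Fix $e\in[N]$ and $j\in[2N]$. Let $t=2N(e-1)+j$ and $s=(t-1)b$, and condition on $r_1,\dots,r_{t-1}$. The center
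$$c_i=\phi_{e,j-1}\,p_{e,j-1}+(1-\phi_{e,j-1})\,\bar p_{e-1}$$
is $\mathcal G_i^s$-measurable, because $r_{t-1}\le s$. Let $\theta_i^r$ be the value that $\phi_{e,j}/\gamma$ takes when $r_t=r$. It is $\mathcal G_i^r$-measurable, and (7) gives $\theta_i^rp_i^r\le c_i$.

Apply Lemma B.1. The sum over $r$ in (6) is $b$ times an average over $r_t$, and $\kappa_0b/(n\gamma)=6$. Averaging over the earlier times as well, we get
$$\mathfrak O_k(\kappa_0)\ge\overline{\mathbb E}\Big[6\phi_{e,j}\big(\ell(F_i,p_{e,j})-\ell(F_i,Y_i)\big)-D(c_i,F_i)\Big].\tag{10}$$
Since $D(\cdot,a)$ is convex with values in $[0,1]$,
$$D(c_i,F_i)\le\phi_{e,j-1}D(p_{e,j-1},F_i)+D(\bar p_{e-1},F_i),\qquad\overline{\mathbb E}\,D(\bar p_{e-1},F_i)\le d_{e-1}+\varepsilon.$$
Average (10) over $j\in[2N]$, and use $\phi_{e,0}=\varepsilon$ and then (9):
$$\mathfrak O_k(\kappa_0)\ \ge\ 3x_e-\tfrac12d_e-d_{e-1}-2\varepsilon\ \ge\ 3\rho-5\varepsilon-(d_{e-1}-2d_e).\tag{11}$$

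**Step 4: Choice of the epoch.** We have
$$\sum_{e=1}^N2^{e-1}(d_{e-1}-2d_e)=d_0-2^Nd_N\le1.$$
So some $e$ satisfies $d_{e-1}-2d_e\le1/(2^N-1)\le2\varepsilon$. For this $e$, (11) gives (8). □

*Proof of Corollary 3.2.* For the first part, let $\kappa\ge4$. If $r\ge r^*$, then
$$\kappa\psi_k(r)-r\le\kappa\sqrt{rr^*}-r\le\kappa^2r^*/4.$$
If $r<r^*$, monotonicity of $\psi_k$ gives $\kappa\psi_k(r)-r\le\kappa r^*$. Thus
$$\mathfrak O_k(\kappa)\le\kappa^2r^*/4,\tag{12}$$
and we apply Theorem 3.1 with $N=\lceil2\log_2n\rceil$.

For the second part, at $r=c^2r^*/4$ we have $\varphi(r)\ge\sqrt{rr^*}=cr^*/2$. Hence $\mathcal V_k\ge\psi_k(r)-r\ge c^2r^*/4$. □

### B.4 Necessity of the Amplification

*Proof of Theorem 3.3.* Write $n=Jd\,2^{4d}$. The points are the triples $(c,i,v)\in[J]\times[d]\times\mathbb F_2^{4d}$. A *frame* is a tuple $(v_1,\dots,v_d)$ of vectors in $\mathbb F_2^{4d}$ with $v_i\cdot v_j=0$ for all $i\ne j$.

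Let $\mathcal Y=\{0,1\}$, $\eta=2^{-3d}$ and $\zeta=2^{-4d}/5$, so that $u\zeta=Jd/10$. The four predictions have payoffs
$$g(0,y)=-\zeta,\qquad g(1,y)=y/2,\qquad g(2,y)=y-\eta-\zeta,\qquad g(3,y)=d(y-2\eta).$$
The loss is $\ell=(d-g)/(d+1)\in[0,1]$. Identify $q\in\Delta$ with the probability of label $1$, and let $G(q)=\max_ag(a,q)$. Then
$$\frac q2\le G(q)\le dq,\qquad G(q)=\frac q2\ \text{ for }q\le2\eta,\qquad G(q)\ge\frac{dq}2\ \text{ for }q\ge4\eta.\tag{13}$$
A member of $\mathcal F$ chooses one frame for each $c\in[J]$. It predicts $2$ at the corresponding points $(c,i,v_i)$, and $0$ elsewhere.

**Lower bound on $\mathcal V_u$.** Draw the $J$ frames independently and uniformly, and give label $1$ exactly to their points. The corresponding member of $\mathcal F$ has expected total test payoff $Jd(1-\eta)/2-Jd/10$.

Consider the learner's payoff on the points with a fixed pair $(c,i)$. We may tell the learner all frame vectors other than this $v_i$. Then $v_i$ is uniform on a subspace $W$ with $|W|\ge2^{3d+1}$. If $(c,i,v_i)$ is a training point, all test labels in this group are $0$, and the payoff is at most $0$.

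Otherwise, which happens with probability $1/2$, the posterior of $v_i$ is uniform on the $M$ vectors of $W$ whose points are test points. The conditional expected payoff is then at most $MG(1/M)$. By (13), this equals $1/2$ if $M\ge1/(2\eta)$, and it never exceeds $d$. Given $W$, the variable $M$ is hypergeometric, with mean at least $1/\eta$ and variance at most its mean. Chebyshev's inequality gives $\Pr[M<1/(2\eta)]\le4\eta$.

So each group gives the learner an expected payoff of at most $1/4+4d\eta$. For large $d$,
$$u(d+1)\,\mathcal V_u\ge Jd\Big(\frac{1-\eta}2-\frac1{10}-\frac14-4d\eta\Big)\ge\frac{Jd}{10}.$$
Hence $\mathcal V_u\ge2^{-4d}/(5(d+1))\ge2^{-5d}$.

**Upper bound on $\mathfrak O_u$.** By Lemma A.2 it suffices to take $\kappa=d/(70\log_2d)$, which lies in $[1,d/2]$ for large $d$. Fix $\mathbf q$ and $V$. Since $\kappa\ge1$,
$$u(d+1)\big(\kappa R_{\mathbf q}(f)-D_{\mathbf q}(f)\big)\le\kappa\sum_{x\in V:\,f_x=2}Z_x-\sum_{x\in V}G(q_x)-\frac{Jd}{10}.\tag{14}$$
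The supremum of the first two terms splits into a sum over $c\in[J]$. We show that each $c$ contributes at most $7\kappa\log_2d$ in expectation.

Fix $c$, and call its points in $V$ *heavy* if $q_x>4\eta$ and *light* otherwise. By (13), the heavy points contribute at most $\sum_{x\text{ heavy}}(\kappa q_x-G(q_x))\le0$.

Let $s$ be the sum of $q_x$ over the light points. Let $X\le d$ be the largest number of light points with $Z_x=1$ that belong to a single frame. The light points contribute at most $\kappa\,\mathbb EX-s/2$. This is nonpositive if $s\ge d^2$, so assume $s<d^2$.

Let $\nu(v)$ be the sum of $q_x$ over the light points with third coordinate $v$. Then $\nu(v)\le4d\eta$ and $\sum_v\nu(v)=s$. For $t\ge2$, a union bound gives
$$\Pr[X\ge t]\le\sum_{v_1,\dots,v_t}\ \prod_{j=1}^t\nu(v_j)\prod_{j<l}\frac{1+(-1)^{v_j\cdot v_l}}2.$$
Expand the last product as an average over sets of pairs $\{j,l\}$. The empty set contributes $s^t2^{-\binom t2}$.

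For a nonempty set, choose one of its pairs and fix the other $t-2$ vectors. The remaining sum has the form
$$\sum_{v,v'}\alpha(v)\alpha'(v')(-1)^{v\cdot v'},\qquad|\alpha|=|\alpha'|=\nu.$$
The matrix $((-1)^{v\cdot v'})$ has orthogonal rows, so its operator norm is $2^{2d}$. The sum is therefore at most $2^{2d}\|\nu\|_2^2\le4d\,2^{-d}s$ in absolute value. Summing over the other vectors gives
$$\Pr[X\ge t]\le s^t2^{-\binom t2}+4d\,2^{-d}s^{t-1}.$$

Take $t=\lceil6\log_2d\rceil+1$. The right side is at most $d^{-t}+4d^{2t-1}2^{-d}$, which is at most $1/d$ for large $d$. Thus $\mathbb EX\le t\le7\log_2d$. By (14),
$$u(d+1)\,\mathfrak O_u(\kappa)\le7J\kappa\log_2d-\frac{Jd}{10}=0.\qquad\square$$

### B.5 The Pinning Inequality and Its Consequence

*Proof of Theorem 3.4.* Put $z_i=Y_i$ for $i\in T$ and $z_i=\xi_i$ otherwise. Then $\mathbb E[\mathbf z/p\mid\mathbf Y]=\mathbf Y$, so $\mathbb EB(\mathbf Y)\le\mathbb EB(\mathbf z/p)$.

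For each $\mathbf z\in\{-1,0,1\}^n$, fix a subgradient $\mathbf t(\mathbf z)$ of $B$ at $\mathbf z/p$. With $w_i=\mu_i+\kappa\xi_i-z_i/p$, we have
$$B(\boldsymbol\mu+\kappa\boldsymbol\xi)\ge B(\mathbf z/p)+\sum_it_i(\mathbf z)\,w_i.$$
It remains to show that $\mathbb E[t_i(\mathbf z)w_i]\ge0$ for each $i$.

Condition on $T\setminus\{i\}$, $\mathbf Y_{T\setminus\{i\}}$ and $(\xi_j)_{j\ne i}$. This fixes $\mu_i$ and all $z_j$ with $j\ne i$. The variables $Y_i$, $\xi_i$ and $\mathbf 1_{\{i\in T\}}$ remain independent, and $Y_i$ has mean $\mu_i$. By monotonicity of subgradients, $t_i$ is a nondecreasing function of $z_i\in\{-1,0,1\}$. So
$$t_i=\alpha_0+\alpha_1z_i+\alpha_2z_i^2,\qquad|\alpha_2|\le\alpha_1.$$
Under this conditioning, direct computation gives
$$\begin{aligned}\mathbb E\,w_i&=0,\\ \mathbb E\,z_iw_i&=p\mu_i^2+\kappa(1-p)\tau-1-\frac{(1-p)\tau}p=p\mu_i^2+(1-p)(1-\tau),\\ \mathbb E\,z_i^2w_i&=-\mu_i(1-p)(1-\tau).\end{aligned}$$
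Therefore $\mathbb E\,t_iw_i\ge(\alpha_1-|\alpha_2|)(1-p)(1-\tau)\ge0$. □

*Proof of Theorem 3.5.* The lower bound was proved in Section B.3, and that argument places no condition on $m$.

For the upper bound, identify $q\in\Delta$ with its mean. Write $\ell(a,x)=\ell_0(a)-x\lambda(a)$, and extend this formula to all real $x$. Fix a law of $\mathbf Y$ and let $p=m/(2n)$. For each $V$, apply Theorem 3.4 with $\tau=1$ to the convex function
$$B(\mathbf x)=\sup_{f\in\mathcal F}\Big(-\frac1k\sum_{i\in V}\ell(f_i,x_i)\Big).$$
The amplitude is $\kappa_1=1/(p(1-p))\le4n/m$, and the $\xi_i$ are Rademacher variables.

Let $M\sim\mathrm{Bin}(n-1,p)$. Then $\mathbb E\frac1k\sum_{i\in V}H(\mu_i)=\mathbb Eh_M$. Add this quantity to both sides. Since $\boldsymbol\mu$ is independent of $(V,\boldsymbol\xi)$, we obtain
$$\mathbb Eh_M-\mathbb E\inf_f\mathcal L_V(f,\mathbf Y)\le\sup_{\mathbf q}\mathbb E\sup_f\frac1k\sum_{i\in V}\big(\kappa_1\xi_i\lambda(f_i)-D(q_i,f_i)\big).\tag{15}$$
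Moreover,
$$h_m-\mathbb Eh_M\le\Pr[M>m]\le2^{-m}\,\mathbb E2^M\le2^{-m}e^{m/2}\le e^{-m/6}.$$

By the margin condition, each $D(\cdot,f_i)$ is a nonnegative convex function with a zero in $I=[-1+2\beta,1-2\beta]$. Projecting $q_i$ onto $I$ does not increase it, so we may take $\mathbf q\in I^n$ in (15).

For such $\mathbf q$, generate $Z_i\sim q_i$ as follows. With probability $2\beta$ set $Z_i=\xi_i$. Otherwise draw an independent sign with mean $q_i/(1-2\beta)$. Then $\mathbb E[Z_i-q_i\mid\boldsymbol\xi]=2\beta\xi_i$. Also,
$$\ell(f_i,q_i)-\ell(f_i,Z_i)=(Z_i-q_i)\lambda(f_i).$$
By Jensen's inequality, the right side of (15) is at most $\mathfrak O_k(\kappa_1/(2\beta))$. Lemmas A.1 and A.2 now give (5). The last assertion follows from (12). □

## References

[1] Y. Yang, "Sharp generalization of transductive learning: A transductive local Rademacher complexity approach," arXiv:2309.16858. Later versions are titled "Improved generalization bounds for transductive learning by transductive local complexity and its applications."

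[2] Y. Yang, "Even sharper bounds for transductive learning and its applications," arXiv:2609.28459, 2026.

[3] I. Tolstikhin, G. Blanchard, and M. Kloft, "Localized complexities for transductive learning," in *COLT*, 2014.

[4] P. L. Bartlett, O. Bousquet, and S. Mendelson, "Local Rademacher complexities," *Ann. Statist.*, vol. 33, no. 4, pp. 1497–1537, 2005.

[5] R. El-Yaniv and D. Pechyony, "Transductive Rademacher complexity and its applications," *J. Artif. Intell. Res.*, vol. 35, pp. 193–234, 2009.

[6] I. Tolstikhin and D. Lopez-Paz, "Minimax lower bounds for realizable transductive classification," arXiv:1602.03027, 2016.

[7] S. Dughmi, Y. Kalayci, and G. York, "Is transductive learning equivalent to PAC learning?" in *ALT*, 2025.

[8] L.-Y. Zou, "The optimal sample complexity of agnostic PAC learning for partial concept classes," arXiv:2611.27946, 2026.

[9] P. Dewasurendra, "Two dimensions govern agnostic multiclass transductive learning," arXiv:2608.25326, 2026.

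[10] J. Qian and J. Xu, "Multiplicative oracle inequalities for transductive learning via level-set aggregation," arXiv:2603.02043, 2026.

[11] P. Gao and J. Qian, "A minimax optimal leave one out bound for bounded losses," arXiv:2611.31972, 2026.

[12] A. Rakhlin and K. Sridharan, "Online non-parametric regression," in *COLT*, 2014.

[13] T. Liang, A. Rakhlin, and K. Sridharan, "Learning with square loss: Localization through offset Rademacher complexity," in *COLT*, 2015.

[14] A. Montanari, "Estimating random variables from random sparse observations," *Eur. Trans. Telecommun.*, vol. 19, no. 4, 2008.

[15] P. Raghavendra and N. Tan, "Approximating CSPs with global cardinality constraints using SDP hierarchies," in *SODA*, 2012.

[16] K. Marton, "A simple proof of the blowing-up lemma," *IEEE Trans. Inf. Theory*, vol. 32, no. 3, 1986.

[17] J. Abernethy, C. Lee, A. Sinha, and A. Tewari, "Online linear optimization via smoothing," in *COLT*, 2014.

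[18] N. Haghtalab, Y. Han, A. Shetty, and K. Yang, "Oracle-efficient online learning for smoothed adversaries," in *NeurIPS*, 2022.

[19] N. Brukhim, D. Carmon, I. Dinur, S. Moran, and A. Yehudayoff, "A characterization of multiclass learnability," in *FOCS*, 2022.

[20] B. Chor and O. Goldreich, "Unbiased bits from sources of weak randomness and probabilistic communication complexity," *SIAM J. Comput.*, vol. 17, no. 2, 1988.
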